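# UNFOLDING PARTICLE VOLUMES FROM ONE PLANE SECTION WHEN SHAPES ARE RANDOM, UNKNOWN AND INDEPENDENT OF VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wicksell's corpuscle problem is studied without a model for the shape of the particles. The particles are isotropically oriented compact sets, their shapes are drawn from an unknown distribution independently of their volumes, and their complete section profiles are observed. Under moment conditions, the profile distribution is shown to determine the volume distribution, although it does not determine the shape distribution. For ellipsoids it determines the joint distribution of all three semi-axes. For smooth particles, a squared-curvature identity gives the mean volume, and hence the number of particles per unit volume, in closed form. For shapes with a given diameter bound and a volume density in a given $\beta$-Hölder ball on $[0,1]$, confidence bands with guaranteed finite-sample coverage are constructed from $n$ independent profiles. Their width is $O((\log n)^{-\beta})$, which is optimal in the worst case. Identification fails already for mixtures of two populations with shape independent of volume.

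**Keywords:** confidence bands, identifiability, integral geometry, inverse problem, stereology, Wicksell's problem.

**Mathematics Subject Classification:** 45Q05, 60D05, 62G05, 62G15, 62G20.

## 1. INTRODUCTION

This article deals with recovering the size distribution of particles from a plane section when their shapes vary from one particle to the next in an unknown way.

In Wicksell's problem ([22]) the particles are balls. Confidence bands for their size density were constructed by Wojdyła and Szkutnik [25], and a smoothed bootstrap version was given by Wojdyła [24]. The applications listed in [24] concern mineral grains, graphite and tumour cells. These are treated as balls because unfolding requires a known integral kernel, and a band built on that kernel takes no account of the error in the shape. We show that the assumption of a known shape can be replaced by the assumption that shape is independent of volume.

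Write the typical particle as $X=V^{1/3}K$. Here $V>0$ is its volume, with distribution $F$, and the *shape* $K\subset\mathbb R^3$ is a random compact set of unit volume. Planes $\Pi=\{x:\langle x,u\rangle=h\}$ carry the measure $d\Pi=du\,dh$, where $du$ is the uniform probability on the sphere and $h\in\mathbb R$. In a stationary isotropic particle system, the typical profile $Z$ has the distribution

$$\mathbb E\,\Phi(Z)=\frac1w\,\mathbb E\int\Phi(X\cap\Pi)\,d\Pi,\qquad w=\mathbb E\int 1\{X\cap\Pi\neq\emptyset\}\,d\Pi \tag{1.1}$$

(see [2, 3]). Throughout, $w<\infty$, and $\Phi$ denotes a measurable functional of planar compact sets, invariant under isometries, with $\Phi(\emptyset)=0$. The number $N_A$ of profiles per unit area and the number $N_V$ of particles per unit volume satisfy $N_A=wN_V$. Taking for $\Phi$ the area $|Z|$ gives

$$w=\frac{\mathbb EV}{\mathbb E|Z|},\qquad N_V=N_A\,\frac{\mathbb E|Z|}{\mathbb EV}. \tag{1.2}$$

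If a non-convex particle has a disconnected profile, we assume that the pieces are recognized as one profile. In the statistical results, the data are independent copies $Z_1,\dots,Z_n$ of $Z$, as in [24, 25].

Existing unfolding theory starts from a specified shape or family of shapes. Wicksell [23] considered ellipsoids. Cruz-Orive [4] solved the problem for spheroids that are all prolate or all oblate, and showed that it is indeterminate when both kinds occur. For triaxial grains, Farr et al. [7] use additional crystallographic data. Particles similar to one known convex body are treated by Kiseľák and Balúchová [13] and by van der Jagt, Jongbloed and Vittorietti [20], who prove identifiability and consistency. For arbitrary shapes, the closest results are those of Gundersen and Jensen [9, 11], which yield the two ratios $\mathbb EV^2/\mathbb EV$ and $\mathbb EV^3/\mathbb EV$. Particles of unknown shape are usually counted with two matched sections, the disector ([19]).

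We obtain the following results.

1. If shape is independent of volume and two moment conditions hold, the profile distribution determines all of $F$ (Theorem 2.1). No convexity or smoothness is needed. Within this class the triaxial ellipsoid problem also has a unique solution (Corollary 2.2).
2. For $C^2$ particles whose volume is uncorrelated with a scale-free bending energy, $\mathbb EV$ is the ratio of two explicit profile means. For bounded convex particles satisfying a curvature moment condition, it can be estimated at the rate $\sqrt{\log n/n}$ (Theorem 2.3).
3. For bounded shapes independent of volume and densities in a given Hölder ball, there are bands valid for every $n$ with width $O((\log n)^{-\beta})$. The same bands shrink polynomially when two Mellin transforms have polynomial lower bounds (Theorem 3.1).
4. The logarithmic width cannot be improved in the worst case, even for nearly spherical ellipsoids (Theorem 4.1). Independence cannot be relaxed to independence within each of two unobserved types (Theorem 4.2).

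The argument uses several known ideas. The two- and three-point functionals come from the Blaschke–Petkantschin formula ([18, Section 7.2]), as in [9, 11], and (2.1) is the principle of the vertical rotator [12]. Cancelling an unknown convolution factor between two observed transforms is familiar from Kotlarski's lemma [15, 17] and from blind channel identification [26]. The bands are envelopes of a confidence set, as in [10], and moment bounds are converted by polynomial approximation, as in [14]. The central observation here is that the two- and three-point functionals contain the *same* unknown shape factor.

Section 2 contains the identification results. The bands are constructed in Section 3, and Section 4 establishes the limits of what a section can reveal.

## 2. UNFOLDING WITHOUT A SHAPE MODEL

### 2.1. PROFILE FUNCTIONALS

For a line $\ell$ in the plane of a profile $Z$, put

$$p(Z,\ell)=\pi\int_Z\operatorname{dist}(z,\ell)\,dz .$$

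If $\Pi_\theta$, $0\le\theta<\pi$, are the planes containing a fixed line $\ell$, then cylindrical coordinates give

$$\frac1\pi\int_0^\pi p(X\cap\Pi_\theta,\ell)\,d\theta=V. \tag{2.1}$$

Let $\ell_{xy}$ be the line through $x$ and $y$. For $t\ge0$ define

$$a(Z,t)=2\int_Z\int_Z|x-y|\,1\{|x-y|^3\le t\}\,dx\,dy,$$

$$b(Z,t)=2\int_Z\int_Z|x-y|\,p(Z,\ell_{xy})\,1\{|x-y|^3\le t\}\,dx\,dy .$$

Their means $A(t)=\mathbb E\,a(Z,t)$ and $B(t)=\mathbb E\,b(Z,t)$ depend only on the profile distribution.

To compute these means, write $d_\Pi x$ for area measure in $\Pi$, so that $d_\Pi x\,d\Pi=dx\,du$. Use polar coordinates $y=x+re$ in $\Pi$. The pair $(u,e)$ is a uniformly distributed orthonormal pair, and therefore

$$2|x-y|\,d_\Pi x\,d_\Pi y\,d\Pi=dx\,dy\,\frac{d\theta}{\pi},$$

where $\theta$ is the angle of rotation of $\Pi$ about $\ell_{xy}$. Given $X$, draw two independent uniform points of $K$, and let $Q$ be the cube of their distance. The last display and (2.1) yield

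$$A(t)=\frac1w\,\mathbb E\big[V^21\{VQ\le t\}\big],\qquad B(t)=\frac1w\,\mathbb E\big[V^31\{VQ\le t\}\big]. \tag{2.2}$$

Since $K$ has unit volume,

$$\mathbb P(Q\le t)\le\tfrac{4\pi}{3}t,\qquad Q\le(\operatorname{diam}K)^3. \tag{2.3}$$

We write $M_Q(z)=\mathbb EQ^z$. For a distribution $G$ on $(0,\infty)$ with finite third moment, set

$$\Gamma_G(t)=\int\big[v^3A(t/v)-v^2B(t/v)\big]\,dG(v). \tag{2.4}$$

Suppose next that $X$ is a compact domain with $C^2$ boundary. Let $\varkappa(x)$ be the curvature of $\partial Z$ at $x$ and $\ell_x$ its tangent line. Define

$$\omega(Z)=\int_{\partial Z}\varkappa(x)^2\,ds,\qquad \chi(Z)=\int_{\partial Z}\varkappa(x)^2\,p(Z,\ell_x)\,ds .$$

Let $\varkappa_N(x,\varphi)$ be the normal curvature of $\partial X$ at $x$ in the tangent direction $\varphi$. The bending energy

$$W=\frac14\int_{\partial X}\int_0^{2\pi}\varkappa_N(x,\varphi)^2\,d\varphi\,d\mathcal H^2(x)$$

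is positive and scale invariant, so it depends on $K$ only.

### 2.2. ASSUMPTIONS

Identification is proved under the first assumption.

**Assumption 1.**

(a) $V$ and $K$ are independent.

(b) $\mathbb EV^3<\infty$, and $\mathbb E\exp\{c(\operatorname{diam}K)^{3/2}\}<\infty$ for some $c>0$.

The counting formula uses the second assumption in place of the first.

**Assumption 2.**

(a) $X$ is a compact domain with $C^2$ boundary, $\mathbb EV$ and $\mathbb EW$ are finite, and $\mathbb E(VW)=\mathbb EV\,\mathbb EW$.

(b) $X$ is convex, its diameter is bounded by a constant, and $\mathbb E\int_{\partial X}\max_\varphi|\varkappa_N(x,\varphi)|^3\,d\mathcal H^2(x)<\infty$.

For the bands, fix $\beta>0$, $H>1$ and $L>(6/\pi)^{1/3}$. The last number is the diameter of a ball of unit volume. Denote by $\|\cdot\|$ the supremum norm. Let $\mathcal F$ be the set of probability densities on $[0,1]$ with $\beta$-Hölder norm at most $H$. This norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the last of them.

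**Assumption 3.**

(a) $V$ and $K$ are independent, and $\operatorname{diam}K\le L$.

(b) $V$ has a density $f\in\mathcal F$.

Assumption 1(a) holds in every model with a single shape, and it implies the product condition in 2(a). It concerns volume specifically. Independence of shape from another size variable, such as the diameter, is a different hypothesis and is not treated here. Assumption 1(b) admits lognormal volumes, although these are not determined by their moments.

### 2.3. MAIN RESULTS

Let $Z_0$ denote the typical profile of the unit-volume shapes, defined by (1.1) with $K$ in place of $X$.

**Theorem 2.1.**

(i) *Two populations satisfying assumption 1 have the same profile distribution if and only if they have the same volume distribution $F$ and the same distribution of $Z_0$. In particular, within this class, $N_A$ and the profile distribution determine $N_V$.*

(ii) *Under assumption 1,*

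$$\int\big[v^3A(t/v)-v^2B(t/v)\big]\,dF(v)=0,\qquad t\ge0. \tag{2.5}$$

*If $V$ is bounded, then $F$ is the only solution of (2.5) among distributions on $(0,\infty)$ with finite third moment.*

*Proof.* (i) By (2.3) and assumption 1(b), $M_Q$ is analytic for $\operatorname{Re}z>-1$ and positive on $(-1,\infty)$. Independence and (2.2) give, for real $z>-1$,

$$\int t^z\,dA(t)=\frac{M_Q(z)\,\mathbb EV^{z+2}}{w},\qquad \int t^z\,dB(t)=\frac{M_Q(z)\,\mathbb EV^{z+3}}{w}. \tag{2.6}$$

For $-1<z<0$ the moment $\mathbb EV^{z+3}$ is finite, so

$$\frac{\int t^{z+1}\,dA(t)}{\int t^z\,dB(t)}=\frac{M_Q(z+1)}{M_Q(z)}.$$

The profile distribution therefore determines the right-hand side on $(-1,0)$ and, by analyticity, on $(-1,\infty)$. Since $M_Q(0)=1$, it determines all integer moments of $Q$.

Attach an independent fair sign to $\sqrt Q$. The resulting variable has known moments and, by assumption 1(b), a moment generating function that is finite near zero. Hence the law of $Q$ is determined. Now (2.6) determines $\mathbb EV^s/w$ for $2<s<3$. By uniqueness of the Mellin transform, the measure $F/w$ is determined, and normalizing it gives $F$. The assertion about $N_V$ follows from (1.2).

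Scaling in (1.1) shows that $Z$ is distributed as $\Lambda Z_0$, where $\Lambda$ is independent of $Z_0$ and has the length-biased distribution of $V^{1/3}$. This proves the "if" part.

For the converse, let $\Phi$ be bounded, invariant under similarities, and zero on one-point sets. For real $\tau$,

$$\mathbb E\big[\Phi(Z)(\operatorname{diam}Z)^{i\tau}\big]=\mathbb E\Lambda^{i\tau}\cdot\mathbb E\big[\Phi(Z_0)(\operatorname{diam}Z_0)^{i\tau}\big]. \tag{2.7}$$

The factor $\mathbb E\Lambda^{i\tau}=\mathbb EV^{(1+i\tau)/3}/\mathbb EV^{1/3}$ is now known. It is analytic in $\tau$, so its zeros are isolated. By continuity, the last factor in (2.7) is determined for all $\tau$. This determines the joint law of the similarity class and the diameter of $Z_0$ on profiles with more than one point. The remaining mass belongs to one-point profiles.

(ii) Let $V'\sim G$ be independent of $(V,Q)$. By (2.2),

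$$\Gamma_G(t)=\frac1w\,\mathbb E\big[(VV')^2(V'-V)\,1\{VV'Q\le t\}\big]. \tag{2.8}$$

If $G=F$, interchanging $V$ and $V'$ preserves the joint law of $(V,V',Q)$ and changes the sign of the integrand. This proves (2.5).

Conversely, suppose that $V$ is bounded and $\Gamma_G=0$. Then the finite measures $\mathbb E[V^2V'^3;VV'Q\in\cdot\,]$ and $\mathbb E[V^3V'^2;VV'Q\in\cdot\,]$ coincide. Comparing their moments and cancelling $M_Q(j)$ gives

$$\mathbb EV^{j+2}\,\mathbb EV'^{\,j+3}=\mathbb EV^{j+3}\,\mathbb EV'^{\,j+2},\qquad j=0,1,\dots$$

By induction, $\mathbb EV'^{\,j}=\lambda\,\mathbb EV^j$ for all $j\ge2$, with one constant $\lambda$. A compactly supported measure is determined by its moments, so $v^2dG=\lambda v^2dF$. Thus $G=F$. □

Equation (2.5) takes the place of Wicksell's equation. It is linear in $F$, and its kernel can be estimated from the section. For bounded particles, (1.2) and (2.6) also give

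$$\frac{\mathbb EV^m}{\mathbb EV}=\frac{A(\infty)}{\mathbb E|Z|}\prod_{j=0}^{m-3}\frac{\int t^j\,dB(t)}{\int t^j\,dA(t)},\qquad m=2,3,\dots$$

The cases $m=2,3$ are the classical ones and need no independence. Every factor is a ratio of means of bounded profile functionals, so each of these moment ratios is estimable at the rate $n^{-1/2}$.

The shape distribution itself is not determined. Choose four disjoint small neighbourhoods of boundary points of a ball so that no plane meets all four. Within each, fix a nontrivial volume-preserving modification of the ball. For $I\subset\{1,2,3,4\}$, let $K_I$ carry the modifications indexed by $I$. For any given plane, switching a modification that the plane misses pairs the even sets $I$ with the odd ones and leaves the profile unchanged. The uniform mixtures over even and over odd $I$ thus have the same profile distribution, but only the first contains balls.

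Among ellipsoids there is no such ambiguity.

**Corollary 2.2.** *Among populations of ellipsoids satisfying assumption 1, the profile distribution determines the joint distribution of the three ordered semi-axes.*

*Proof.* By Theorem 2.1, it suffices to recover the semi-axes of $K$ from the law of $Z_0$. Write $K=\{x:x^T\Sigma x\le r_0^2\}$, where $\det\Sigma=1$ and $r_0=(3/4\pi)^{1/3}$. After an independent uniform rotation, the law of $\Sigma$ is orthogonally invariant, and only horizontal planes need be considered.

Let $\Sigma_2$ be the upper left $2\times2$ block of $\Sigma$, and let $Z_c$ be the central horizontal section. Completing the square shows that the section at height $h$ is a translate of

$$\big(1-h^2/(r_0^2\det\Sigma_2)\big)^{1/2}Z_c .$$

Hence $Z_0$ is distributed as $(1-U^2)^{1/2}Z_c'$. Here $U$ is uniform on $[0,1]$ and independent of $Z_c'$, which has the law of $Z_c$ weighted by $(\det\Sigma_2)^{1/2}$. The argument at (2.7) recovers the law of $Z_c'$. Removing the weight gives the law of the eigenvalues of $\Sigma_2$, and rotational invariance then gives the law of $\Sigma_2$.

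Up to a positive constant, the zonal polynomial with index $(i+j+l,j+l,l)$ is the average of

$$\Sigma_{11}^{\,i}(\det\Sigma_2)^j(\det\Sigma)^l$$

over orthogonal conjugations, and these polynomials span the symmetric polynomials in the eigenvalues ([6, Chapter XI]). Since $\det\Sigma=1$, all their expectations are determined. They are finite by assumption 1(b).

Each squared semi-axis is $r_0^2$ times the product of two eigenvalues. Consequently, if the semi-axes are put in random order and given independent fair signs, all mixed moments of the resulting vector are determined. Its moment generating function is finite near zero, so its law is determined. □

The next theorem gives $\mathbb EV$ without solving an integral equation. Crofton formulas for curvature integrals, such as the first identity in (2.9), are classical (see [1]). The second identity is the new ingredient. It is related to the surface-weighted star volume [16], whose weight is not scale invariant.

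**Theorem 2.3.** *For every compact domain $X$ with $C^2$ boundary,*

$$\int\omega(X\cap\Pi)\,d\Pi=W,\qquad\int\chi(X\cap\Pi)\,d\Pi=VW. \tag{2.9}$$

*Hence, under assumption 2(a),*

$$\mathbb EV=\frac{\mathbb E\chi(Z)}{\mathbb E\omega(Z)},\qquad N_V=N_A\,\frac{\mathbb E|Z|\;\mathbb E\omega(Z)}{\mathbb E\chi(Z)}. \tag{2.10}$$

*If assumption 2(b) also holds, then, with $\zeta_i=\chi(Z_i)-\omega(Z_i)\,\mathbb EV$,*

$$\frac{\sum_{i\le n}\chi(Z_i)}{\sum_{i\le n}\omega(Z_i)}-\mathbb EV=O_p\Big(\sqrt{\frac{\log n}{n}}\Big),\qquad\frac{\sum_{i\le n}\zeta_i}{(\sum_{i\le n}\zeta_i^2)^{1/2}}\xrightarrow{d}N(0,1).$$

*Proof.* At $x\in\partial X$, describe $u$ by its angle $\theta\in(0,\pi)$ with the outer normal and by the direction $\varphi$ of the line $\ell_x$ in which $\Pi$ meets the tangent plane. Then $du=\sin\theta\,d\theta\,d\varphi/(4\pi)$. The coarea formula contributes a second factor $\sin\theta$, so

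$$ds\,d\Pi=\frac1{4\pi}\sin^2\theta\,d\theta\,d\varphi\,d\mathcal H^2(x).$$

By Meusnier's theorem, $|\varkappa|=|\varkappa_N(x,\varphi)|/\sin\theta$. Therefore

$$\varkappa^2\,ds\,d\Pi=\frac1{4\pi}\varkappa_N(x,\varphi)^2\,d\theta\,d\varphi\,d\mathcal H^2(x). \tag{2.11}$$

For fixed $(x,\varphi)$ the line $\ell_x$ is fixed, and under (2.11) the plane rotates *uniformly* about it. Integrating $1$ gives the first identity in (2.9). Integrating $p(X\cap\Pi,\ell_x)$ and using (2.1) gives the second. Formula (2.10) follows from (1.1) and (1.2).

Now suppose that 2(b) holds. A convex profile has total curvature $2\pi$, so for every $\lambda>0$,

$$\omega(Z)\le2\pi\lambda+\int_{\partial Z}\varkappa^2\,1\{|\varkappa|>\lambda\}\,ds .$$

The set $\{\theta\in(0,\pi):\sin\theta<s\}$ has length at most $\pi s$. By (2.11) and assumption 2(b), the last integral has expectation at most $C/\lambda$. Markov's inequality gives $\mathbb P(\omega(Z)>4\pi\lambda)\le C/\lambda^2$. Also $\chi(Z)\le\pi(\operatorname{diam}Z)^3\omega(Z)$. Thus

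$$\mathbb E\zeta_1=0,\qquad\mathbb P(|\zeta_1|>t)\le Ct^{-2}.$$

Truncate the $\zeta_i$ at $t_n=(n\log n)^{1/2}$. With probability tending to one, no term is changed. The truncated sum has mean $O(n/t_n)$ and variance $O(n\log n)$. Hence $\sum\zeta_i=O_p(t_n)$, and the law of large numbers for $\omega(Z_i)$ gives the rate.

The variable $\zeta_1$ is not identically zero. Indeed, almost every supporting plane of a convex body touches it at a single point. Profiles of arbitrarily small diameter therefore have positive probability, and $\zeta_1<0$ on sufficiently small profiles. Moreover,

$$\frac{t^2\,\mathbb P(|\zeta_1|>t)}{\mathbb E[\zeta_1^2\,1\{|\zeta_1|\le t\}]}\to0,\qquad t\to\infty.$$

If the variance is finite, the numerator tends to zero. Otherwise the numerator is bounded and the denominator diverges. So $\zeta_1$ belongs to the domain of attraction of the normal law. For centred variables in this domain, the self-normalized sum is asymptotically standard normal ([8]). □

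Inverting the last statement gives an asymptotically exact confidence set for $\mathbb EV$. For a disc of radius $r$ we have $\omega=2\pi/r$ and $\chi=2\pi^2|Z|$. The resulting estimator of $w/2$ in (1.2) is then $(n\pi/2)(\sum r_i^{-1})^{-1}$, which is the estimator of the mean sphere radius used in [24, 25].

## 3. CONFIDENCE BANDS

Let $\hat A$ and $\hat B$ be the sample means of $a(Z_i,\cdot)$ and $b(Z_i,\cdot)$. For $g\in\mathcal F$, write $\Gamma_g$ for (2.4) with $dG=g(v)\,dv$, and $\hat\Gamma_g$ for the same expression with $\hat A,\hat B$. Given $\alpha\in(0,1)$, put

$$q_n=\frac{8L^8\big(\sqrt\pi+\sqrt{\log(2/\alpha)}\big)}{\sqrt{2n}},\qquad\mathcal C_n=\{g\in\mathcal F:\|\hat\Gamma_g\|\le q_n\}.$$

The set $\mathcal C_n$ is convex, and the band is its envelope

$$I_n(x)=\Big[\inf_{g\in\mathcal C_n}g(x),\ \sup_{g\in\mathcal C_n}g(x)\Big],\qquad x\in[0,1]. \tag{3.1}$$

It depends on $\beta,H,L$, but involves no bandwidth. Write $M_g(z)=\int_0^1v^zg(v)\,dv$.

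**Theorem 3.1.**

(i) *There is $C=C(\alpha,\beta,H,L)$ such that, for every population satisfying assumption 3 and every $n\ge2$, with probability at least $1-\alpha$,*

$$f(x)\in I_n(x)\quad\text{and}\quad|I_n(x)|\le C(\log n)^{-\beta}\qquad\text{for all }x\in[0,1].$$

(ii) *Suppose in addition that, for some $\sigma,\gamma,c>0$,*

$$\begin{aligned}|M_Q(z)|&\ge c|z|^{-\gamma}&&\text{for }\operatorname{Re}z=\sigma,\\ |M_f(z)|&\ge c|z|^{-\gamma}&&\text{for }\sigma+2\le\operatorname{Re}z\le\sigma+3.\end{aligned} \tag{3.2}$$

*Then the width bound can be replaced by $C'n^{-\nu}$, where $\nu=\nu(\beta,\sigma,\gamma)>0$ and $C'$ depends also on $\sigma,\gamma,c$.*

*Proof.* **Coverage.** Every profile has diameter at most $L$ and area at most $\pi L^2/4$. Hence $a(Z,\cdot)$ and $b(Z,\cdot)$ are nondecreasing with values in $[0,4L^8]$.

Given the profiles, draw independent $T_i\in[0,\infty]$ with distribution functions $a(Z_i,\cdot)/(4L^8)$. Then $\hat A/(4L^8)$ is the conditional mean of their empirical distribution function. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant, give

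$$\mathbb E\|\hat A-A\|\le4L^8\int_0^\infty2e^{-2ns^2}\,ds=4L^8\sqrt{\pi/(2n)}.$$

Changing one profile changes $\|\hat A-A\|$ by at most $4L^8/n$. The bounded differences inequality therefore gives $\mathbb P(\|\hat A-A\|>q_n/2)\le\alpha/2$. The same holds for $B$. With probability at least $1-\alpha$,

$$\|\hat A-A\|+\|\hat B-B\|\le q_n. \tag{3.3}$$

On this event, $\|\hat\Gamma_g-\Gamma_g\|\le q_n$ for all $g\in\mathcal F$. By (2.5), $f\in\mathcal C_n$. Furthermore, every $g\in\mathcal C_n$ satisfies $\|\Gamma_g\|\le\varepsilon:=2q_n$. It remains to bound $\|g-f\|$ for such $g$. Since the width never exceeds $H$, we may assume that $n$ is large.

**A difference equation.** Put $R=M_g/M_f$. By (2.8), wherever the ratios are defined,

$$w\int t^z\,d\Gamma_g(t)=M_Q(z)M_f(z+2)M_f(z+3)\,\big[R(z+3)-R(z+2)\big]. \tag{3.4}$$

We have $w\le L$, and the signed measure $d\Gamma_g$ is carried by $(0,L^3]$. Integration by parts gives

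$$\Big|\int t^z\,d\Gamma_g(t)\Big|\le\varepsilon L^{3\operatorname{Re}z}\Big(1+\frac{|z|}{\operatorname{Re}z}\Big),\qquad\operatorname{Re}z>0. \tag{3.5}$$

For $z=0$ the bound is $\varepsilon$.

We shall estimate $D=g-\lambda f$ for a suitable bounded $\lambda>0$. This suffices, because $|1-\lambda|=|\int D|\le\|D\|$, and so $\|g-f\|\le(1+H)\|D\|$.

Fix a smooth $\phi$ supported in $[1/2,1]$ with $\int\phi=1$ and $\int s^j\phi(s)\,ds=0$ for integers $1\le j<\beta$. For $\delta\le1/4$ let $\phi_x(v)=\delta^{-1}\phi(\pm(v-x)/\delta)$, with the plus sign if $x\le1/2$ and the minus sign otherwise. Its support lies in $[\delta/2,1]$. Since $D$ has bounded Hölder norm, Taylor's formula gives

$$\Big|D(x)-\int D\phi_x\Big|\le C\delta^\beta,\qquad x\in[0,1]. \tag{3.6}$$

**Width in (i).** From (2.3), $\mathbb EQ\ge3/(8\pi)$, and from $f\le H$, $\mathbb EV\ge1/(2H)$. Jensen's inequality gives $M_Q(j)\ge(3/8\pi)^j$ and $M_f(j)\ge(2H)^{-j}$ for integers $j\ge0$. By (3.4) and (3.5),

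$$|R(j+3)-R(j+2)|\le C^{j+1}\varepsilon .$$

Take $\lambda=R(2)\le4H^2$. Summing these bounds gives

$$\Big|\int_0^1v^jD(v)\,dv\Big|=M_f(j)\,|R(j)-R(2)|\le C^j\varepsilon,\qquad j\ge2. \tag{3.7}$$

Jackson's theorem in $L^1$ ([5, Chapter 7]) provides a polynomial $r$ of degree at most $k$ such that

$$\|\phi_x-r\|_1\le Ck^{-1}\|\phi_x'\|_1\le C/(k\delta).$$

Set $\tilde r(v)=(1-(1-v)^k)^2r(v)$. This polynomial is divisible by $v^2$ and has degree at most $3k$. The new factor takes values in $[0,1]$ and is within $2/k$ of $1$ in $L^1[0,1]$. Since $\|\phi_x\|\le C/\delta$, we get $\|\phi_x-\tilde r\|_1\le C_1/(k\delta)$.

Choose $\delta=2C_1/k$. Then $\|\phi_x-\tilde r\|_1\le1/2$ and $\|\tilde r\|_1\le C$. The $j$th shifted Legendre polynomial is bounded by $1$ on $[0,1]$, has squared $L^2$ norm $1/(2j+1)$, and has absolute coefficient sum at most $6^j$. Expanding $\tilde r$ in these polynomials shows that its absolute coefficient sum is at most $C^k$. From (3.6) and (3.7),

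$$\|D\|\le Ck^{-\beta}+\tfrac12\|D\|+C_2^k\varepsilon$$

with some $C_2>1$. The choice $k=\lfloor\log(1/\varepsilon)/(2\log C_2)\rfloor$ gives $\|D\|\le C(\log n)^{-\beta}$.

**Width in (ii).** By (3.2), $R$ is holomorphic near the strip $\sigma+2\le\operatorname{Re}z\le\sigma+3$ and grows at most polynomially in it. On its left edge, (3.4) and (3.5) give

$$|R(z+1)-R(z)|\le C|z|^{3\gamma+1}\varepsilon .$$

Let $z_0=\sigma+5/2$ and, for real $\tau\ne0$,

$$h_\tau(z)=\pi\cot\pi(z-z_0-i\tau)-\pi\cot\pi(z-z_0).$$

This function has period $1$ and decays exponentially as $|\operatorname{Im}z|\to\infty$. Its poles in the strip are $z_0+i\tau$ and $z_0$, with residues $1$ and $-1$. The residue theorem gives

$$R(z_0+i\tau)-R(z_0)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma+2}\big[R(z+1)-R(z)\big]h_\tau(z)\,dz .$$

On this line, $|h_\tau(\sigma+2+iy)|=\pi|\tanh\pi y-\tanh\pi(y-\tau)|$. Taking $\lambda=R(z_0)$, we obtain

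$$|M_D(z_0+i\tau)|\le C(1+|\tau|)^{3\gamma+2}\varepsilon .$$

By Mellin inversion,

$$\int D\phi_x=\frac1{2\pi}\int M_D(z_0+i\tau)\Big(\int\phi_x(v)v^{-z_0-i\tau-1}\,dv\Big)d\tau .$$

After $j$ integrations by parts, the inner integral is bounded by $C\delta^{-z_0-1-j}(1+|\tau|)^{-j}$. Fix an integer $j>3\gamma+3$ and put $m=z_0+1+j$. Then (3.6) gives $\|D\|\le C(\delta^\beta+\varepsilon\delta^{-m})$. The choice $\delta=\varepsilon^{1/(\beta+m)}$ proves (ii) with $\nu=\beta/(2\beta+2m)$. □

The second condition in (3.2) holds, for any $\sigma$ and suitable $\gamma,c$, for every beta density in $\mathcal F$, by Stirling's formula. The first holds for balls, since two uniform points in the unit ball satisfy

$$\mathbb E|x-y|^s=\frac{72\cdot2^s}{(s+3)(s+4)(s+6)} .$$

In these classical examples the band therefore shrinks polynomially, although its construction does not use the fact that the particles are balls.

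The threshold $q_n$ is conservative. It may be replaced by the $(1-\alpha)$-quantile of $\|\hat A^*-\hat A\|+\|\hat B^*-\hat B\|$ under ordinary resampling of the profiles. The classes $\{a(\cdot,t)\}$ and $\{b(\cdot,t)\}$ are bounded and monotone in $t$, hence Donsker. By the bootstrap central limit theorem ([21, Section 3.6]), this quantile is $O_p(n^{-1/2})$ and (3.3) has limiting probability at least $1-\alpha$. The guarantee is then asymptotic, for each fixed population.

## 4. LIMITS OF UNFOLDING

Both results of this section rest on the fact that a profile does not reveal stretching normal to the cutting plane.

Let $K_0$ be the centred ball of unit volume. For a matrix $T$ with columns $t_1,t_2,t_3$ and $\det T>0$, let $X_T=\{x:Tx\in K_0\}$. This ellipsoid has volume $v=1/\det T$. Write $T=v^{-1/3}S$ with $S\in SL_3(\mathbb R)$, so that its shape is $X_S$.

Put $e=t_1\times t_2/|t_1\times t_2|$. The component of $t_3$ in the span of $t_1,t_2$ only translates the horizontal sections of $X_T$. Its component along $e$ equals $\det T/|t_1\times t_2|$. Consequently,

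$$\int\Phi(X_T\cap\{x_3=h\})\,dh=v\,\Psi(t_1,t_2), \tag{4.1}$$

where

$$\Psi(t_1,t_2)=|t_1\times t_2|\int\Phi\big(\{(x_1,x_2):x_1t_1+x_2t_2+se\in K_0\}\big)\,ds .$$

If $|\Phi|\le1$, then $|\Psi|\le2|t_1||t_2|$. When $T$ is averaged against a measure invariant under right multiplication by rotations, (4.1) can replace the integral over all planes.

Let $dS$ be Haar measure on $SL_3(\mathbb R)$, which is invariant on both sides, and let $|S|$ be the Frobenius norm. We have $|S|^2\ge3$, with equality only for rotations. Fix $\eta>0$ so small that $|S|^2\le3+\eta$ implies $\operatorname{diam}X_S\le L$. By decreasing $\eta$, the axis ratios of these ellipsoids can be made arbitrarily close to $1$.

**Theorem 4.1.** *Let $x\in(0,1)$ and $\alpha<1/2$. There is $c>0$ with the following property. If intervals $I_n'$ based on $Z_1,\dots,Z_n$ cover $f(x)$ with probability at least $1-\alpha$ for all populations satisfying assumption 3, then*

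$$\liminf_{n\to\infty}\ \sup\ \mathbb P\big(|I_n'|\ge c(\log n)^{-\beta}\big)\ge1-2\alpha,$$

*where the supremum is over those populations. The same is true, with a different $c$, for the subclass of ellipsoids with axis ratios below any prescribed number greater than $1$.*

*Proof.* Let $k=2\lceil\log n\rceil$, and give $S$ the probability density

$$\varrho_k(S)=c_k\,(3+\eta-|S|^2)_+^{k+1}.$$

Integrating over $\{|S|^2<3+\eta/2\}$ shows that $c_k\le C^k$. For $|\Phi|\le1$, define

$$J(v)=\int\varrho_k(S)\int\Phi(v^{1/3}X_S\cap\Pi)\,d\Pi\,dS .$$

Apply (4.1) and replace $S$ by $S\operatorname{diag}(v^{1/3},v^{1/3},v^{-2/3})$. With $s_1,s_2,s_3$ the columns of $S$,

$$J(v)=c_k\int v\,\Big[3+\eta-v^{2/3}(|s_1|^2+|s_2|^2)-v^{-4/3}|s_3|^2\Big]_+^{k+1}\Psi(s_1,s_2)\,dS .$$

For $v\in[x/2,1]$, the integration is confined to a compact set independent of $k$. The integrand is $k$ times continuously differentiable in $v$. Its $k$th derivative is either zero or equal to that of the same expression without the positive part. That expression is holomorphic for $\operatorname{Re}v>0$, and is bounded by $C^k$ on discs of radius $x/4$ centred in $[x/2,1]$. Cauchy's estimate gives, uniformly in $\Phi$,

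$$\sup_{v\in[x/2,1]}|J^{(k)}(v)|\le k!\,C_3^k. \tag{4.2}$$

Fix $0<l\le\min\{x/2,\,1-x,\,1/(3C_3)\}$ and set $\delta=l/k$. Let $\phi$ be smooth and supported in $(-1/2,1/2)$, with $|\phi|\le\phi(0)=1$. Put

$$\psi(v)=c_0\delta^\beta\binom{k}{k/2}^{-1}\sum_{j=0}^k(-1)^j\binom kj\phi\Big(\frac{v-x}{\delta}-j+\frac k2\Big).$$

The summands have disjoint supports in $[x/2,1]$. We have $\int\psi=0$ and $|\psi(x)|=c_0\delta^\beta$, and the Hölder norm of $\psi$ is at most $Cc_0$. For a small fixed $c_0\le1$, both $f_0=1$ and $f_1=1+\psi$ belong to $\mathcal F$.

The integral $\int J\psi$ is a weighted integral of $k$th differences of $J$ with step $\delta$, with total absolute weight at most $1$. By (4.2),

$$\Big|\int J\psi\Big|\le\delta^kk!\,C_3^k\le(lC_3)^k\le n^{-2}.$$

Consider the two populations with shape density $\varrho_k$ and volume densities $f_0,f_1$. We have shown that

$$|w_0\mathbb E_0\Phi(Z)-w_1\mathbb E_1\Phi(Z)|\le n^{-2}\qquad\text{whenever }|\Phi|\le1.$$

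In particular $|w_0-w_1|\le n^{-2}$. Since $w_0$ is bounded away from zero, the profile distributions are within $Cn^{-2}$ in total variation, and the laws of the samples are within $C/n$.

Under the first population, $I_n'$ therefore contains both $f_0(x)$ and $f_1(x)$ with probability at least $1-2\alpha-C/n$. These two values differ by $c_0(l/k)^\beta\ge c(\log n)^{-\beta}$. □

The two populations in this proof have the same shape distribution. Thus even knowing that distribution exactly would not improve the worst-case order of the width in Theorem 3.1.

**Theorem 4.2.** *There are two populations of ellipsoids with the same profile distribution and different mean volumes, each of which is a mixture of two populations satisfying assumption 1. The axis ratios may be taken arbitrarily close to $1$.*

*Proof.* Let $\Omega=\det(\partial/\partial T_{ij})$ be Cayley's operator. By the chain rule, the third-order operator $\mathcal D=(\det T)\,\Omega$ commutes with left and right multiplication by matrices of positive determinant. In the coordinates $(v,S)$ it therefore has the form $\sum_{j=0}^3\vartheta^j\mathcal D_j$. Here $\vartheta=v\,\partial/\partial v$, and $\mathcal D_j$ is a bi-invariant operator on $SL_3(\mathbb R)$ of order at most $3-j$. The Lie algebra of this group has trivial centre, so $\mathcal D_2$ and $\mathcal D_3$ are constants. Thus

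$$\mathcal D=\mathcal D_0+\vartheta\mathcal D_1+(c_2\vartheta^2+c_3\vartheta^3). \tag{4.3}$$

Let $\Theta(T)=\varphi(v)\psi(S)$, where $\varphi(v)=v^{10}(1+v)^{-20}$ and $\psi\ge0$ is a nonzero smooth function of $|S|^2$ supported in $\{|S|^2<3+\eta\}$. Extend $\Theta$ by zero to all matrices. Let $\pi_0$ be the indicator of $\{|S|^2\le3+\eta\}$.

Consider the signed measure $\mu=(\mathcal D\Theta)\,dT$, which is invariant under rotations. We have $dT=c\,v^{-4}dv\,dS$ and $|\vartheta^j\varphi|\le C\varphi$ for $j\le3$. By (4.3), the density of $\mu$ with respect to $dv\,dS$ is

$$\sum_{j=1}^3g_j(v)\psi_j(S),\qquad g_1=v^{-4}\varphi,\quad|g_j|\le Cg_1,\quad|\psi_j|\le C\pi_0,$$

with rotation-invariant $\psi_j$. Note that $\int(1+v^3)g_1\,dv<\infty$.

Every term of $\Omega$ contains a derivative with respect to an entry of $t_3$. For fixed linearly independent $t_1,t_2$, the function $\Theta$ and its derivatives have compact support in $t_3$. Hence $\int\Omega\Theta\,dt_3=0$. By (4.1), for every bounded $\Phi$, and also for the area,

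$$\int\!\!\int\Phi(X_T\cap\Pi)\,d\Pi\,d\mu=\int\Psi(t_1,t_2)\,\Omega\Theta\,dT=0. \tag{4.4}$$

In particular $\int v\,d\mu=0$. On the other hand, $\Omega\det T=6$. The function $\Theta$ is $O(|T|^{30})$ at zero and $O(|T|^{-30})$ at infinity, with corresponding bounds on its derivatives. Three integrations by parts give

$$\int d\mu=-6\int\Theta\,dT\neq0. \tag{4.5}$$

For small $\epsilon>0$, define measures by the densities

$$\mu_1=g_1\otimes(\pi_0+\epsilon^2\psi_1)+(\epsilon g_2)\otimes(\epsilon\psi_2),\qquad\mu_2=g_1\otimes\pi_0-(\epsilon g_3)\otimes(\epsilon\psi_3).$$

Each has the form $g\otimes\rho+\tilde g\otimes\tilde\rho$ with $|\tilde g|\le g/2$ and $|\tilde\rho|\le\rho/2$. It therefore equals

$$\tfrac12(g+\tilde g)\otimes(\rho+\tilde\rho)+\tfrac12(g-\tilde g)\otimes(\rho-\tilde\rho).$$

After normalization, each is a mixture of two populations satisfying assumption 1.

Finally, $\mu_1-\mu_2=\epsilon^2\mu$. By (4.4), the two populations have the same profile distribution, and $\int v\,d\mu_1=\int v\,d\mu_2$. By (4.5), the total masses differ, and hence so do the mean volumes. □

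The pair $g_1\otimes\pi_0$ and $g_1\otimes\pi_0+\epsilon\mu$ shows in the same way that independence cannot in general be confirmed from the section. It has to be justified by knowledge of the material.

The profile outlines are also essential. By the representation in the proof of Corollary 2.2, congruent non-spherical ellipsoids have the same distribution of profile *areas* as a population of balls of varying size, an observation that goes back essentially to [23]. Thus Theorem 2.1 fails if only areas are recorded, and by Theorem 4.2 it fails if independence holds only within two unobserved types.
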